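# Worst-Case Cones of Attraction for Attitude Synchronization on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely rigid bodies, released from rest, must be aligned for the torque controllers of Pereira and Dimarogonas to be certain to synchronize them. We assume positive damping and one smooth distance function $f$, with $f'(0)>0$, on all edges. For $N\le M\le N^2$, the largest cone that works for all connected graphs with at most $N$ agents and $M$ edges, and for all moments of inertia, has half-angle of order $(NM)^{-1/2}$. The known cone can therefore be widened by a factor of order $\sqrt N$, and by no more. For trees the order is $N^{-1/2}$, provided $f$ is also smooth with positive slope at the antipode. Even for identical bodies with a prescribed spherical inertia, synchronization can fail in a cone of half-angle $N^{-1/2+\kappa}$, for every $\kappa>0$ and large $N$. For the squared-tangent distance function, this failure occurs on an open set. Our examples are graphs that act like whips, focusing the energy of many small misalignments on a few agents.

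## I. Introduction

In incomplete attitude synchronization, a group of rigid bodies must align one body direction each, using relative measurements. A typical guarantee says that synchronization takes place if the directions start in a common cone. For large formations, it matters how the width of that cone depends on the size of the network.

For kinematic agents, whose angular velocity is the input, it does not depend on the size. In [2], [3], an open hemisphere is shown to suffice, even under switching topologies. In [4], almost global synchronization is proved on all connected undirected graphs, under a condition on the gains. In [5], another proof is given for convex interactions, and a tetrahedron is noted to be a spurious local optimum for a nonconvex one. For oscillators on the circle, inertia changes neither the equilibria nor their local stability [6]. Sufficient conditions for synchronization with inertia are found in [7], by energy estimates on connected graphs, and in [8], for all-to-all coupling and small inertia.

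In [1], Pereira and Dimarogonas propose torque controllers for rigid bodies and give cones that are valid for all moments of inertia. Consider $N$ agents at rest, $M$ edges, and the distance function $f(s)=s$. Their half-angle is of order $N^{-1}M^{-1/2}$ for connected graphs [1, Corollary 25], and of order $N^{-1/2}$ for trees [1, Corollary 13 and Theorem 16]. They describe the first bound as conservative. We know of no earlier result that rules out a cone independent of the network, as in the kinematic case.

We settle the order of the best cone, for the distance functions and damping specified in Section III.

- For connected graphs and $N\le M\le N^2$, it is $(NM)^{-1/2}$ (Theorem 8). Over all connected graphs with at most $N$ agents, it is thus $N^{-3/2}$.
- For trees it is $N^{-1/2}$, if $f$ is smooth on $[0,2]$ with $f'(2)>0$ (Theorem 5). The tree bound of [1] is then optimal up to a constant.
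- If all agents have the same prescribed spherical inertia, it is still at most $N^{-1/2+o(1)}$. For the distance function of [1, Example 2], the failure persists under perturbations of the initial state (Theorem 10).

The examples for the first two results use inertias adapted to the graph, and provide one non-synchronizing trajectory each. They concern guaranteed synchronization, and do not contradict almost global synchronization.

Several classical ideas enter the construction: amplification along a tapered whip [9], the Liouville–Green approximation [10], swing-up by energy pumping [11], and Ważewski's shooting method [12]. Our work lies in realizing the amplification on unweighted graphs of optimal size, with a loss of energy by only a constant factor, and in turning a large transient into a permanent failure.

Section III states the problem and Section IV constructs the whips. Sections V and VI treat trees and general graphs. Auxiliary proofs are in the Appendix.

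## II. Notation

The unit sphere in $\mathbb R^3$ is $\mathcal S^2$, its north pole is $\mathbf e_3$, and $S(\mathbf a)\mathbf b=\mathbf a\times\mathbf b$. We write $\mathbf n=(\mathbf n_i)_i\in\mathcal C(\alpha)$ if some unit vector makes an angle less than $\alpha$ with every $\mathbf n_i$. Graphs are simple, undirected and unweighted. A bipartite graph is biregular if the degree is constant on each side. Positive constants $c,C$ may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

## III. Problem Statement

Agent $i$ has attitude $R_i\in SO(3)$, body angular velocity $\omega_i$, inertia matrix $J_i>0$, and direction $\mathbf n_i=R_i\bar{\mathbf n}_i$, where $\bar{\mathbf n}_i\in\mathcal S^2$ is constant. With neighbor sets $\mathcal N_i$, the closed loop of [1] is $\dot R_i=R_iS(\omega_i)$ and

$$J_i\dot\omega_i=-\omega_i\times J_i\omega_i-\sigma(|\omega_i|)\omega_i+R_i^T\sum_{j\in\mathcal N_i}f'(1-\mathbf n_i^T\mathbf n_j)\,\mathbf n_i\times\mathbf n_j. \tag{1}$$

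Throughout the paper we assume:

- $f\in C^\infty([0,2))$, $f(0)=0$, and $f'>0$ on $[0,2)$;
- $\sigma\in C^1([0,\infty))$ and $0<\sigma\le\bar\sigma<\infty$.

After dividing (1) by $f'(0)$, we may assume $f'(0)=1$. Put $\Phi(\theta)=f(1-\cos\theta)$, so that $\Phi''(\theta)=1+O(\theta^2)$. The total distance and the energy are

$$D=\sum_{\text{edges }ij}f(1-\mathbf n_i^T\mathbf n_j),\qquad V=D+\tfrac12\sum_i\omega_i^TJ_i\omega_i.$$

Along (1), $\dot V=-\sum_i\sigma(|\omega_i|)|\omega_i|^2$. By LaSalle's principle, a trajectory that stays in a compact subset of the domain of (1) approaches the set where $\omega=0$ and $\operatorname{grad}D=0$.

**Definition 1.** A trajectory *synchronizes* if it exists for all $t\ge0$ and $\mathbf n_i-\mathbf n_j\to0$ for all $i,j$. An angle $\alpha$ is *safe* for a graph if, for all $J_i$ and $\bar{\mathbf n}_i$, every trajectory with $\omega(0)=0$ and $\mathbf n(0)\in\mathcal C(\alpha)$ synchronizes.

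**Problem 1.** Fix $f$ and $\sigma$. Let $\alpha(N,M)$ be the supremum of the angles that are safe for all connected graphs with at most $N$ vertices and at most $M$ edges. Define $\alpha_{\rm tree}(N)$ likewise for trees with at most $N$ vertices. Find the order of both quantities.

Our examples have spherical inertias $J_i=\mu_iI$ and start at rest. Then $\bar{\mathbf n}_i^T\omega_i$ remains zero, and (1) gives

$$\mu_i\nabla_t\dot{\mathbf n}_i=-\sigma(|\dot{\mathbf n}_i|)\dot{\mathbf n}_i-\operatorname{grad}_iD, \tag{2}$$

where $\nabla_t$ is the covariant derivative on $\mathcal S^2$. This system is equivariant under $O(3)$. No torque is applied along $\bar{\mathbf n}_i$, so the same trajectories also occur under the constrained-torque law of [1].

## IV. Proposed Solution

We first find a weak signal that drives a particle over a potential barrier. We then build a chain of masses that produces this signal from a small initial displacement, and realize the chain by graphs.

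### A. Preliminaries

**Definition 2.** A smooth even function $U\ge0$, on an open interval containing $(-\pi,\pi)$, is a *barrier potential* if $U(0)=0$, $U''(0)>0$, and, for some $\psi^*\in(0,\pi)$,
$$U'>0\text{ on }(0,\psi^*),\qquad U'(\psi^*)=0>U''(\psi^*).$$

Given such a $U$, we fix $\psi^*<\psi_1<\psi_2<\pi$ and $\lambda>0$ with

$$U(\psi)\ge c\psi^2\ \text{ on }[-\psi_2,\psi_2],\qquad -U'(\psi)\ge\lambda^2(\psi-\psi^*)\ \text{ on }[\psi^*,\psi_2]. \tag{3}$$

**Proposition 1.** For every $\eta>0$ there are $Z\in(0,1]$, times $0<\tau<\tau_1$, and smooth functions $g_\pm:\mathbb R\to\mathbb R$ supported in $[0,\tau_1]$, such that $z=g_++g_-$ satisfies
$$z''+U'(z)=Z(g_+'-g_-')\quad\text{and}\quad |z|\le\psi_2\qquad\text{on }(-\infty,\tau],$$
while $z(\tau)=\psi_2$ and $Z^2\int_{\mathbb R}(g_+')^2\le\eta$.

The proof is in Appendix A. One may think of $g_+$ and $g_-$ as the incoming and reflected waves on a string of impedance $Z$ attached to the particle.

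### B. Tapered Chains

Let $\nu\in(0,1/20]$ and $Z\in(0,1]$, and let $\varepsilon>0$ be small. Put $Y=1/(Z\varepsilon^2)$. For $0<b\le Y/16$ and $y\in[b,Y]$, define
$$w(y)=(b/y)^\nu+(y/Y)^\nu,\qquad \bar h(y)=\varepsilon^{10}y\,w(y)^5.$$
Then $w\le2$, $|yw'|\le\nu w$ and $\int_b^Yw\,dy/y\le2/\nu$. The function $\bar h$ is increasing, and $\bar h\le32\varepsilon^8/Z$.

Let $a(y)$ equal $\varepsilon\sqrt b$ on $[b,2b]$, equal $\varepsilon\sqrt y\,w(y)$ on $[4b,Y/4]$, and equal $\varepsilon\sqrt Y=Z^{-1/2}$ on $[Y/2,Y]$. On the two remaining intervals, interpolate with a fixed smooth cutoff in $\log y$. With absolute constants,

$$a\asymp\varepsilon\sqrt y\,w,\qquad |ya'|+|y^2a''|\le Ca. \tag{4}$$

**Definition 3.** A *tapered chain* consists of positive numbers $h_0,\dots,h_{L-1}$ and $m_0,\dots,m_L$ with the following properties, where $y_0=b$, $y_{j+1}=y_j+h_j$ and $h_{-1}=0$. The index $L$ is the first with $y_L\ge3Y/4$. The last mass is $m_L=1$. For $j<L$,
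$$h_j\le\bar h(y_j),\qquad \Big|\frac{m_j}{m_j^\circ}-1\Big|\le\varepsilon^4w(y_j)^3,\qquad\text{where } m_j^\circ=\frac{h_{j-1}+h_j}{2a(y_j)^4}.$$

For $x\in\mathbb R^{L+1}$ and $0\le j<L$, put $\theta_j=x_{j+1}-x_j$ and $P_j=\Phi'(\theta_j)/h_j$. Put also $P_{-1}=0$ and $P_L=-U'(x_L)$. The chain with disturbance $d(t)$ evolves by

$$m_j\ddot x_j=P_j-P_{j-1}+d_j,\qquad 0\le j\le L. \tag{5}$$

We write
$$H(x,\dot x)=\frac12\sum_{j\le L}m_j\dot x_j^2+\sum_{j<L}\frac{\Phi(\theta_j)}{h_j},\qquad \|d\|^2=\sum_{j\le L}\frac{d_j^2}{m_j}.$$

The next result is our main estimate. Its constants do not depend on $b$.

**Proposition 2.** Given a barrier potential $U$ and $\nu$, there is $Z$ such that, for every sufficiently small $\varepsilon$, there are constants $E,C_0$ with the following property. For every $b\le Y/16$ and every tapered chain, there is $x^\circ\in\mathbb R^{L+1}$ with
$$x_L^\circ=0,\qquad \max_j|x_j^\circ|<C_0\sqrt b,\qquad H(sx^\circ,0)\le E\quad(0\le s\le1).$$
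Moreover, let $x$ solve (5) on $[0,\infty)$ from the state $(sx^\circ,0)$, where $s\in[0,1]$, and suppose that

$$H(x,\dot x)\le E\quad\text{and}\quad\|d\|\le b^{2\nu}/C_0\qquad\text{for all }t\ge0. \tag{6}$$

Then:

*i)* if $s=1$, then $|x_L|$ exceeds $\psi_1$ at some time;

*ii)* if $|x_L|$ reaches $\psi_1$, then it exceeds $\psi_1$ at some time.

*Proof.* Choose $\eta$ with

$$9(2+1/\lambda)\sqrt\eta<\lambda(\psi_1-\psi^*), \tag{7}$$

and take $Z,\tau,\tau_1,g_\pm$ from Proposition 1. Set $E=4Z\int(g_+')^2$, so that $ZE\le4\eta$. In this proof, $C$ may depend on these choices and on $f,U,\nu$. It does not depend on $\varepsilon$, $b$ or the chain.

*Step 1: an approximate wave.* Define the travel time $r(y)=\int_b^ya^{-2}$, and put $r_L=r(y_L)$ and $T=r_L-\tau_1+\tau$. For small $\varepsilon$,
$$\tau_1<\varepsilon^{-2}=r(2b)\le r_L\le C\varepsilon^{-2}(Y/b)^{2\nu}.$$
We take $C_0$ so large that (6) implies $\|d\|\le\varepsilon^2/r_L\le\varepsilon^4$.

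Let $G(t)=g_+(\tau_1+t)+g_+(\tau_1-t)$, which is even. For $b\le y\le y_L$ and $0\le t\le T$, define
$$X(y,t)=\sqrt Z\,a(y)\big[G(t-r)+G(t+r)+g_-(t+r-2r_L+\tau_1)\big],\qquad r=r(y).$$
Since $r'=a^{-2}$, differentiation gives

$$X_{yy}=a^{-4}X_{tt}+(a''/a)X. \tag{8}$$

We have $X_t(y,0)=0$. Since $a$ is constant near both ends, we also have, with $t'=t-r_L+\tau_1$,

$$X_y(b,t)=0,\qquad X(y_L,t)=z(t'),\qquad X_y(y_L,t)=-Z(g_+'-g_-')(t'). \tag{9}$$

Put $\bar x_j(t)=X(y_j,t)$, $\bar\theta_j=\bar x_{j+1}-\bar x_j$ and $x^\circ=\bar x(0)$. The function $X(\cdot,0)=2\sqrt Z\,aG(r)$ is supported in $[b,2b]$. Hence $x^\circ_L=0$ and $|x_j^\circ|\le C\sqrt b$. By the Cauchy–Schwarz inequality,
$$\sum_j\bar\theta_j(0)^2/h_j\le\int X_y(y,0)^2\,dy=E.$$

Fix $\theta^*\in(0,\pi/2)$ such that $\theta^2/4\le\Phi(\theta)\le\theta^2$ and $|\Phi'(\theta)|\le2|\theta|$ for $|\theta|\le\theta^*$. For small $\varepsilon$, we have $4Eh_j<(\theta^*)^2$ for all $j$. This gives $H(sx^\circ,0)\le E$. By continuity, on any time interval starting at $0$ on which $H\le E$,

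$$|\theta_j|<\theta^*,\qquad \sum_j\theta_j^2/h_j\le4E. \tag{10}$$

*Step 2: the linear residual.* The function $X(\cdot,t)$ vanishes outside the window $|r(y)-t|\le\tau_1$. Each cell $[y_j,y_{j+1}]$ has $r$-length at most $C\bar h/a^2\le C\varepsilon^8w^3$. Also, $d\log y/dr=a^2/y\le C\varepsilon^2$. Thus, on the cells meeting the window and on their neighbors, $a,w,\bar h$ are comparable to their values at $y(t):=r^{-1}(t)$.

For $j<L$, let
$$\rho_j=m_j\ddot{\bar x}_j-\bar\theta_j/h_j+\bar\theta_{j-1}/h_{j-1},$$
with the last term omitted for $j=0$. Let $\varphi_j$ be the piecewise linear hat function at $y_j$. Integration by parts, using $X_y(b,t)=0$ when $j=0$, gives
$$\rho_j=m_jX_{tt}(y_j,t)-\int\varphi_jX_{yy}\,dy.$$

Now $\int\varphi_j=m_j^\circ a(y_j)^4$, $|X|+|X_{tt}|\le Ca$, and $|\partial_y(a^{-4}X_{tt})|\le Ca^{-5}$. By (4), (8) and Definition 3, with all functions evaluated at $y_j$,
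$$|\rho_j|\le Cm_ja\big(\varepsilon^4w^3+\bar h/a^2+a^4/y^2\big)\le Cm_ja\,\varepsilon^4w^3.$$
The number $m_ja(y_j)^2$ is comparable to the $r$-length of the support of $\varphi_j$. Its sum over the indices with $\rho_j\ne0$ is therefore at most $C$. Consequently,
$$\Big(\sum_{j<L}\rho_j^2/m_j\Big)^{1/2}\le C\varepsilon^4w(y(t))^3.$$

For the last mass, put $\rho_L=\ddot{\bar x}_L+U'(\bar x_L)+\bar\theta_{L-1}/h_{L-1}$. By (9) and Proposition 1,
$$\rho_L=\bar\theta_{L-1}/h_{L-1}-X_y(y_L,t).$$
So $|\rho_L|\le Ch_{L-1}\le C\varepsilon^8$, and $\rho_L=0$ for $t<T-C$. Substituting $dt=a^{-2}dy$, we obtain

$$\int_0^T\|\rho\|\,dt\le C\varepsilon^2\int_b^Yw\,\frac{dy}y+C\varepsilon^8\le C\varepsilon^2. \tag{11}$$

*Step 3: the nonlinear residual.* Let $s=1$. Put $q_{-1}=q_L=0$ and, for $0\le j<L$,
$$q_j=\big[\Phi'(\theta_j)-\Phi'(\theta_j-\bar\theta_j)-\bar\theta_j\big]/h_j.$$
We have $|\bar\theta_j|\le Ch_j/a(y_j)$, and $\bar\theta_j=0$ for cells that miss the window. Together with (10), this shows that the numbers $E_j=(\theta_j^2+\bar\theta_j^2)/h_j$ have sum at most $C$. In particular, $\theta_j$ and $\bar\theta_j$ are $O(\varepsilon^4)$.

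Since $\Phi''=1+O(\theta^2)$, it follows that $|q_j|\le C|\bar\theta_j|E_j$. Both $m_j$ and $m_{j+1}$ are at least $ch_j/a(y_j)^4$. Hence the vector $\Delta q=(q_j-q_{j-1})_j$ satisfies
$$\|\Delta q\|\le C\sum_j|q_j|\,a(y_j)^2h_j^{-1/2}\le C\,a(y(t))\,\bar h(y(t))^{1/2}.$$
Therefore

$$\int_0^T\|\Delta q\|\,dt\le C\int_b^Y\bar h^{1/2}a^{-1}dy\le C\varepsilon^4Y\le C\varepsilon^2. \tag{12}$$

*Step 4: proof of i).* Suppose that $|x_L|\le\psi_1$ on $[0,T]$. The error $e=x-\bar x$ starts at zero with zero velocity. It solves (5) with disturbance $d-\rho+\Delta q$, plus the term
$$U'(e_L)+U'(\bar x_L)-U'(x_L)$$
in the last coordinate. This term vanishes for $t\le T-\tau$, because $\bar x_L=0$ there. It is at most $C|e_L|$ in absolute value as long as $|e_L|\le\psi_2$.

Let $\mathcal E=H(e,\dot e)+U(e_L)$. While $|e_L|\le\psi_2$, (3) gives $|e_L|\le C\sqrt{\mathcal E}$, and
$$\dot{\mathcal E}\le\sqrt{2\mathcal E}\,\big(\|d\|+\|\rho\|+\|\Delta q\|\big)+C\,\mathbf 1_{\{t\ge T-\tau\}}\,\mathcal E.$$
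By (11), (12) and Grönwall's inequality, $\sqrt{\mathcal E}\le C\varepsilon^2$. For small $\varepsilon$, the bound $|e_L|\le C\varepsilon^2<\psi_2-\psi_1$ thus persists up to time $T$. But $\bar x_L(T)=\psi_2$, so $x_L(T)>\psi_1$, a contradiction.

*Step 5: proof of ii).* Define a momentum averaged over the end of the chain:
$$u=\sum_jm_j\chi_j\dot x_j,\qquad \chi_j=\max\{0,\,1-Z(y_L-y_j)\}.$$
Where $\chi_j\ne0$, we have $a(y_j)^{-4}=Z^2$. Hence
$$\sum_{j<L}m_j\chi_j^2\le4Z,\qquad \sum_{j<L}(\chi_{j+1}-\chi_j)^2/h_j\le Z.$$
Summation by parts in (5) gives
$$\dot u=-U'(x_L)-\sum_{j<L}(\chi_{j+1}-\chi_j)P_j+\sum_j\chi_jd_j.$$
Put $\iota=9\sqrt\eta$. By (6), (10) and the Cauchy–Schwarz inequality, for small $\varepsilon$ and all $t\ge0$,
$$|u-\dot x_L|\le\sqrt{8ZE}\le\iota,\qquad |\dot u+U'(x_L)|\le4\sqrt{ZE}+\sqrt5\,\varepsilon^4\le\iota.$$

Let $t_1$ be the first time at which $|x_L|=\psi_1$. Changing signs if necessary, assume $x_L(t_1)=\psi_1$. Let $t_0<t_1$ be the last earlier time at which $x_L=\psi^*$, so that $\dot x_L(t_0)\ge0$.

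The function $\zeta=u-\lambda(x_L-\psi^*)$ satisfies $\zeta(t_0)\ge-\iota$. By (3), $\dot\zeta\ge-\lambda\zeta-(1+\lambda)\iota$ on $[t_0,t_1]$. Hence $\zeta(t_1)\ge-(1+1/\lambda)\iota$, and (7) gives
$$\dot x_L(t_1)\ge\lambda(\psi_1-\psi^*)-(2+1/\lambda)\iota>0.\qquad\blacksquare$$

### C. Whip Graphs

A *whip* is a graph with layers $0,\dots,L$ of sizes $p_0,\dots,p_L$, in which layers $j$ and $j+1$ are joined by a biregular graph with $k_j>0$ edges. The vertices of layer $L$ are its *tips*. A whip *realizes* a tapered chain *at scale $K$* if $h_j=1/(Kk_j)$ for all $j<L$.

**Proposition 3.** Fix $\nu$, $Z$ and a sufficiently small $\varepsilon$. There are a constant $C$ and an integer $B$ such that, for every $b\le Y/16$, whips of the following kinds exist, each realizing some tapered chain.

*i)* At every scale $K\ge C$: a connected whip with one tip, at most $C(K+(Kb)^{-1/2})$ vertices, and at most $C(K+(Kb)^{-1})$ edges.

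*ii)* At scale $1$: a tree with one tip and at most $C/b$ vertices.

*iii)* At scale $1/B$: a whip with $B$ tips and at most $C/b$ vertices, whose chain has $m_j=p_j/B$ for all $j$.

The proof is in Appendix B. In each application, we take $Z$ from Proposition 2 and fix $\varepsilon$ small enough for both propositions.

### D. Loss of Synchronization

Take $q\in\{2,3\}$ copies of a whip, and join their tips by a graph called the *core*. Copy $l\in\{0,\dots,q-1\}$ moves on the great circle
$$\gamma_l(x)=\big(\sin x\cos(2\pi l/q),\ \sin x\sin(2\pi l/q),\ \cos x\big),$$
with all agents of its layer $j$ at $\gamma_l(x_j)$. Agents in layers with the same index have the same spherical inertia.

Each core below respects the rotations and reflections that permute the $\gamma_l$. The core force on a tip is then tangent to its great circle. So are the forces inside a whip, and by biregularity they agree across each layer. Thus (2) preserves this form of motion.

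*Trajectory $s$*, for $s\in[0,1]$, starts at rest with $x=sx^\circ$ and with all core agents at $\mathbf e_3$. It starts in $\mathcal C(C_0\sqrt b)$.

**Proposition 4.** Suppose the network is connected. Suppose also that every trajectory $s$ is global and satisfies (5) and (6) after a constant rescaling of time. Let
$$\Gamma=\{s\in[0,1]:|x_L(t)|>\psi_1\text{ for some }t\},\qquad s^*=\inf\Gamma.$$
Then trajectory $s^*$ has $|x_L|<\psi_1$ for all time, and does not synchronize.

*Proof.* The set $\Gamma$ is relatively open. It omits $0$ and, by Proposition 2i), contains $1$. Hence $s^*\notin\Gamma$. By Proposition 2ii), $|x_L|<\psi_1$ along trajectory $s^*$.

When $|x_L|=\psi_1$, the tips of different copies are a fixed positive distance apart. By connectedness, $D$ is then at least some $D_1>0$.

Suppose that trajectory $s^*$ synchronizes. Then $V\to0$ by LaSalle's principle, so $V(t_0)<D_1$ for some $t_0$. For all $s$ near $s^*$, we would have $|x_L|<\psi_1$ on $[0,t_0]$ and $V<D_1$ from $t_0$ on. No such $s$ lies in $\Gamma$, which contradicts $s^*=\inf\Gamma$. $\blacksquare$

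When the inertias may be chosen freely, we give each agent of layer $j$ the inertia

$$J=\frac{\Lambda^2m_j}{Kp_j}\,I, \tag{13}$$

where $\Lambda$ is large, and we divide time by $\Lambda$. Sum (2) over a layer and multiply by $K$. The result is (5) with

$$d_j=-(Kp_j/\Lambda)\,\sigma(|\dot x_j|/\Lambda)\,\dot x_j, \tag{14}$$

except that $P_L$ is replaced by $Kp_L$ times the core force on a tip. For a fixed whip, (14) tends to zero as $\Lambda\to\infty$, uniformly on $\{H\le E\}$.

## V. Tree Graphs

**Theorem 5.** Assume in addition that $f\in C^\infty([0,2])$ and $f'(2)>0$. Then $\alpha_{\rm tree}(N)\asymp N^{-1/2}$ for large $N$, with constants depending only on $f$.

*Proof.* The lower bound is due to [1], and we recall the argument. At a critical point of $D$ on a tree, removing leaves one at a time shows that every edge has length $0$ or $\pi$. So $V(0)<f(2)$ implies synchronization. This inequality holds at rest in $\mathcal C(cN^{-1/2})$.

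For the upper bound, let $U(\psi)=\Phi(2\psi)/2$. This is a barrier potential with $\psi^*=\pi/2$, because $U''(\pi/2)=-2f'(2)<0$. Take $\nu=1/20$ and two whips from Proposition 3ii), and join their tips by one edge. With $b=C_1/N$ for a suitable constant $C_1$, the result is a tree with at most $N$ vertices.

Use the inertias (13). The core force on a tip is $-U'(x_L)$, and $V=2(H+U(x_L))$. Hence $H\le E$ for all time. By (14), condition (6) holds for large $\Lambda$. Proposition 4 gives a non-synchronizing trajectory starting at rest in $\mathcal C(C_0\sqrt{C_1/N})$. $\blacksquare$

Some assumption at the antipode is necessary. If $f$ is unbounded, then $\pi/2$ is safe for all trees [1, Corollary 13 and Theorem 16].

## VI. Non-Tree Graphs

We first widen the cone of [1].

**Proposition 6.** Let $c_\Phi=\inf_{0<\theta<\pi}\Phi(\theta)/\theta^2>0$ and $N\ge2$. On a connected graph with at most $N$ vertices, every trajectory with $V(0)<c_\Phi\pi^2/N$ synchronizes. Hence $\alpha(N,M)\ge c(NM)^{-1/2}$, and one may take $c=1$ when $f(s)=s$.

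*Proof.* Along the trajectory, the squared angular lengths of the edges sum to at most $V(0)/c_\Phi<\pi^2/N$. So LaSalle's principle applies, and every limit configuration is a critical point of $D$ obeying the same bound.

In such a configuration, draw a spanning tree with geodesic arcs. By the Cauchy–Schwarz inequality, its total length is less than $\pi$. The midpoint of a longest path in the tree is therefore at distance less than $\pi/2$ from every agent. On a connected graph, a critical point of $D$ contained in an open hemisphere is synchronized [1, Proposition 23].

At rest in $\mathcal C(\alpha)$, with $\alpha<\pi/2$, we have $V(0)<M\Phi(2\alpha)$. This gives the bound on $\alpha(N,M)$. For $f(s)=s$, use $c_\Phi=2/\pi^2$ and $\Phi(2\alpha)\le2\alpha^2$. $\blacksquare$

To match this bound, we need a core whose energy barrier is of order $1/N$. We use a long cycle, which three whips pull over the equator. The distance between $\gamma_0(\psi)$ and $\gamma_1(\psi)$ is $|\ell(\psi)|\le2\pi/3$, where
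$$\ell(\psi)=2\arcsin\big(\tfrac{\sqrt3}2\sin\psi\big).$$

**Proposition 7.** Let $K$ be sufficiently large, depending on $f$. Consider a path with $K$ edges whose endpoints move as $\gamma_0(\psi(t))$ and $\gamma_1(\psi(t))$, with $\psi(0)=0$. Let its interior agents obey (2) with $\mu_i=1$, starting at rest at $\mathbf e_3$. For every $\delta>0$ there is $v>0$ such that, if $|\dot\psi|\le v$, these agents remain for all time within $\delta$ of the equally spaced points on the shortest arc between the endpoints.

The proof is in Appendix C.

**Theorem 8.** There are $c,C,N_0$, depending only on $f$, such that
$$\frac c{\sqrt{NM}}\le\alpha(N,M)\le\frac C{\sqrt{NM}}\qquad\text{whenever }N\ge N_0\text{ and }N\le M\le N^2.$$

*Proof.* It remains to prove the upper bound. The function $U=\ell^2/2$ is a barrier potential with $\psi^*=\pi/2$. Take $\nu=1/20$ and, for a small constant $\beta>0$,
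$$K=\lfloor\beta N\rfloor,\qquad b=\frac1{\beta^2KM}.$$
Take three whips from Proposition 3i), and join each pair of tips by a path with $K$ edges. The network has at most $C(K+\beta\sqrt M)$ vertices and at most $C(K+\beta^2M)$ edges. We fix $\beta$ so small that these numbers are at most $N$ and $M$.

Give the whip agents the inertias (13), and give the interior path agents the inertia $I$. Along trajectory $s$,
$$(3/K)H\le V\le V(0)\le3E/K.$$
Thus $H\le E$. For large $N$, all edges stay shorter than $\pi/2$, so the trajectory is global. In the original time scale, the tips move with speed at most $\sqrt{2E}/\Lambda$.

If the path agents were equally spaced on the shortest arcs, then $K$ times the core force on a tip would be
$$-K\,\Phi'\big(\ell(x_L)/K\big)\,\ell'(x_L)=-U'(x_L)+O(K^{-2}).$$
By Proposition 7, the true value differs from this by $o(1)$ as $\Lambda\to\infty$, uniformly in $t$ and $s$. Together with (14), this gives (5) with
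$$\sup_{t,s}\|d\|\le CK^{-2}+o(1).$$
Since $b^{2\nu}\ge N^{-3/10}$, condition (6) holds when first $N$ and then $\Lambda$ is large. Proposition 4 gives a non-synchronizing trajectory starting at rest in $\mathcal C(C_0\sqrt b)$, and $\sqrt b\le C(NM)^{-1/2}$. $\blacksquare$

We now fix the bodies as well as the controller, so that only the graph is chosen. To obtain failure on an open set, we use the distance function of [1, Example 2],

$$f(s)=\frac{2s}{2-s},\qquad\text{that is,}\qquad\Phi(\theta)=2\tan^2(\theta/2). \tag{15}$$

**Proposition 9.** Let $f$ be given by (15), and let $D_4$ be the total distance of four mutually adjacent agents. Write $1-\mathbf n_i^T\mathbf n_j=\frac43+\xi_{ij}$ for $i<j$, so that $\xi=0$ describes the regular tetrahedra. Put $D_T=6f(4/3)$. Then $D_4\ge D_T+|\xi|^2$ whenever $|\xi|$ is sufficiently small.

The proof is in Appendix D.

**Theorem 10.** Fix $f$, $\sigma$, $\mu>0$ and $\kappa\in(0,1/2)$. For every large $N$, there is a connected network of at most $N$ agents, all with inertia $\mu I$, that has a non-synchronizing trajectory starting at rest in $\mathcal C(N^{-1/2+\kappa})$.

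If $f$ is a positive multiple of (15), the network and the initial state can be chosen so that no trajectory from a neighborhood of that state, in the full state space of (1), synchronizes.

*Proof.* Take $\nu=\min\{\kappa/4,1/20\}$. We use one of two potentials.

For the first claim, let $U(\psi)=f(\frac32\sin^2\psi)$. This is a barrier potential with $\psi^*=\pi/2$.

For the second claim, let $U(\psi)=\Phi(\psi)+f(\frac32\sin^2\psi)$, with $f$ as in (15). Writing $u=\cos\psi$, we find
$$U'(\psi)=\frac{4\sin\psi\,(3u+1)(3u^3+3u^2+9u+1)}{(1+u)^2(1+3u^2)^2}.$$
The cubic has positive derivative, and its root lies in $(-1/3,0)$. Hence $U$ is a barrier potential. Its critical points in $(-\pi,\pi)$ are $0$, $\pm\psi^*$ and $\pm\psi_T$, where $\psi_T=\arccos(-1/3)>\psi_2$.

*The network.* Take three whips from Proposition 3iii). Join their tips by $B$ disjoint triangles, each with one tip from each whip. For the second claim, complete each triangle to a four-clique with a new vertex, which stays at $\mathbf e_3$ by symmetry. To ensure connectedness, also join the $B$ tips of each whip by a path. These tips coincide, so the extra edges exert no force.

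Finally, replace every vertex by $\Lambda$ coincident agents of inertia $\mu I$, and every edge by a complete bipartite graph. This multiplies the coupling force on each agent by $\Lambda$.

Recall that $m_j=p_j/B$ and $h_j=B/k_j$. After multiplying time by $\sqrt{\Lambda/\mu}$, equation (2) becomes (5) with
$$d_j=-\frac{m_j\,\sigma\big(\sqrt{\Lambda/\mu}\,|\dot x_j|\big)\,\dot x_j}{\sqrt{\Lambda\mu}},\qquad V=3B\Lambda^2\big(H+U(x_L)\big).$$
So $H\le E$ and $\|d\|\le\bar\sigma\sqrt{2E/(\Lambda\mu)}$. The trajectories are global: whip edges are short by (10), triangle edges have length at most $2\pi/3$, and in the second case $f$ is unbounded at the antipode.

Condition (6) thus holds for an integer $\Lambda\le Cb^{-4\nu}$. The network has at most $Cb^{-1-4\nu}$ agents, so we may take $b\asymp N^{-1/(1+4\nu)}$. Then
$$C_0\sqrt b\le CN^{-1/2+2\nu}\le N^{-1/2+\kappa}$$
for large $N$. Proposition 4 proves the first claim.

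*Convergence to a tetrahedron.* Consider the second network. The system for $(x,\dot x)$ is autonomous, and its energy $H+U(x_L)$ decreases strictly along nonconstant solutions. By (10) and LaSalle's principle, each trajectory $s$ converges to an equilibrium with
$$x_0=\dots=x_L\in\{0,\pm\psi^*,\pm\psi_T\}.$$
By Proposition 4, the limit for $s^*$ is $\pm\psi^*$.

Take $s_k\in\Gamma$ with $s_k\to s^*$. Let $t_k$ be the first time at which $|x_L|=\psi_1$ along trajectory $s_k$. Continuous dependence gives $t_k\to\infty$. It follows that the energy at time $t_k$ has upper limit at most $U(\psi^*)$.

A subsequence of the states at the times $t_k$ therefore converges to a state with $|x_L|=\psi_1$ and energy at most $U(\psi^*)$. This state is not an equilibrium. Its solution immediately enters the open, forward invariant set
$$\{|x_L|>\psi^*,\ \ H+U(x_L)<U(\psi^*)\}.$$
So some trajectory $s_k$ enters this set too, and converges to $\pm\psi_T$. In the limit, the core forms a regular tetrahedron and $V=B\Lambda^2D_T$.

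*Robustness.* Each of the $B$ four-cliques has become a complete four-partite graph. Call a choice of one agent from each of its parts a *transversal*. Each edge of that graph lies in $\Lambda^2$ transversals. Hence, in every state of (1),
$$V\ge\Lambda^{-2}\sum D_4,$$
where the sum runs over all $B\Lambda^4$ transversals.

Fix a small $\delta>0$. Consider the open set of states in which every transversal has $|\xi|<\delta$ and
$$V<B\Lambda^2D_T+\delta^2/\Lambda^2.$$
By Proposition 9 and the monotonicity of $V$, no transversal can be the first to reach $|\xi|=\delta$. The set is thus forward invariant, and no trajectory in it synchronizes. Trajectory $s_k$ enters it in finite time, and so do all trajectories with nearby initial states. $\blacksquare$

## VII. Conclusions

For a common smooth distance function with $f'(0)>0$, the widest cone that guarantees synchronization from rest, over all connected graphs and all inertias, has half-angle of order $(NM)^{-1/2}$ when $N\le M\le N^2$. An energy estimate gives this order, and tapered graphs show that no other method can improve it. The hemisphere condition for kinematic agents has no size-independent counterpart for these controllers, even with identical bodies.

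Three questions remain open. We do not know the sharp exponent when the inertia is prescribed, since Theorem 10 is only an upper bound. We do not know the sharp order when a null set of initial states may be discarded. Distance functions with $f'(0)=0$ are not covered, because their small oscillations are not approximately linear.

## Appendix A. Proof of Proposition 1

For $Z\in(0,1]$, solve
$$u''+U'(u)=Zu',\qquad u(0)=\psi^*,\quad u'(0)=v,$$
where $v\in(0,1]$ is so small that
$$v^2/2<Z\int_0^{\psi^*}\sqrt{2(U(\psi^*)-U(\psi))}\,d\psi.$$
The energy $e=(u')^2/2+U(u)$ satisfies $e'=Z(u')^2$.

In forward time, $u$ accelerates and reaches $\psi_2$ at some time $t_2$. On the way, $d\sqrt{2e}/du\le Z\le1$. So $e(t_2)\le\bar e$, where $\bar e$ does not depend on $Z$.

In backward time, as long as $e\ge U(\psi^*)$, the solution moves toward $0$ with speed at least $\sqrt{2(U(\psi^*)-U(u))}$. By the choice of $v$, its energy falls below $U(\psi^*)$ before it reaches $0$. It is then trapped in $(-\psi^*,\psi^*)$, and LaSalle's principle gives $(u,u')\to0$ as $t\to-\infty$. Hence $u''\to0$ as well, and
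$$Z^2\int_{-\infty}^{t_2}(u')^2=Ze(t_2)\le Z\bar e.$$

Let $z$ be the product of $u$ with a smooth step that rises from $0$ to $1$ on a unit interval, and put $F=z''+U'(z)$. If that interval is far enough in the past, both $Z^2\int(z')^2$ and $\int F^2$, taken up to $t_2$, are at most $2Z\bar e$.

Shift time so that $z=0$ for $t\le0$, and call the final time $\tau$. On $(-\infty,\tau]$, define
$$g_\pm(t)=\tfrac12\Big(z(t)\pm Z^{-1}\int_0^tF\Big).$$
The required differential equation holds, and $Z^2\int_0^\tau(g_+')^2\le2Z\bar e$. Extend $g_\pm$ smoothly to compactly supported functions, letting $g_+$ return to zero so slowly that $Z^2\int_{\mathbb R}(g_+')^2\le3Z\bar e$. It now suffices to take $Z\le\eta/(3\bar e)$. $\blacksquare$

## Appendix B. Proof of Proposition 3

Since $\bar h\ge\varepsilon^{10}b^{5\nu}y^{1-5\nu}$ and $\nu\le1/20$,

$$\int_b^Y\bar h^{-3/2}dy\le Cb^{-1/2},\qquad \int_b^Y\bar h^{-2}dy\le Cb^{-1}. \tag{16}$$

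The functions summed below vary by a bounded factor on each cell, so their Riemann sums are comparable to their integrals. Each construction is recursive, and stops at the first $y_L\ge3Y/4$. In i) and ii), we set $m_j=m_j^\circ$ for $j<L$.

*i)* Let $Q(y)=\lceil(K\bar h(y))^{-1/2}\rceil$, which is nonincreasing. Put $p_0=Q(y_0)$ and $p_{j+1}=Q(y_j)$, and join consecutive layers completely. Then $k_j=p_jp_{j+1}\ge Q(y_j)^2$, so $h_j\le\bar h(y_j)$. Also $p_j\le2Q(y_j)$.

We have $p_L=1$ once $K\bar h(Y/2)\ge1$, and this holds for $K\ge C$. Since $Kk_jh_j=1$, (16) gives
$$\sum_{j<L}p_j\le CK\int Q^3\le C\big(K+(Kb)^{-1/2}\big),\qquad \sum_{j<L}k_j\le CK\int Q^4\le C\big(K+(Kb)^{-1}\big).$$

*ii)* For $j<L$, let $p_j=k_j$ be the least power of two that is at least $1/\bar h(y_j)$. Put $p_L=1$. Then $p_{j+1}$ divides $p_j$. Give each vertex of layer $j+1$ exactly $p_j/p_{j+1}$ children in layer $j$. The result is a tree, and
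$$\sum_{j<L}p_j=\sum_{j<L}k_j^2h_j\le C\int\bar h^{-2}\le C/b.$$

*iii)* By (4) and $w\ge(y/Y)^\nu$, the function $\bar h/a^4$ is bounded below and $a^8/\bar h^3$ is bounded above, uniformly in $b$. Choose a power of two $B$ such that, everywhere,
$$B\bar h/a^4\ge4,\qquad B\ge64a^8/\bar h^3.$$

With $a$ and $\bar h$ evaluated at $y_j$, let $c_j$ be the largest power of two not exceeding $B\bar h/a^4$. Then
$$k_j^\circ:=B^2/(c_ja^4)\in[B/\bar h,\,2B/\bar h].$$
Let $k_j$ be the least multiple of $3\max\{c_j,B\}$ that is at least $k_j^\circ$. Thus $h_j=B/k_j\le\bar h$. Put $c_{-1}=0$, $p_j=(c_{j-1}+c_j)/2$ for $j<L$, and $p_L=B$.

We first check the masses. With constants depending only on $Z$, the relative rounding error in $k_j$ is at most $3\bar h^2/a^4+3\bar h=O(\varepsilon^8w^3)$. Also $a(y_{j-1})/a(y_j)=1+O(\varepsilon^{10}w^5)$. Hence
$$m_j^\circ=(p_j/B)\big(1+O(\varepsilon^8w^3)\big).$$
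For small $\varepsilon$, the masses $m_j=p_j/B$ satisfy Definition 3.

Next we construct the edges. For $0\le j<L$, consecutive $c_j$ have ratio $1/2$, $1$ or $2$. So each of $p_j,p_{j+1}$ lies in $\{c_j/2,\,3c_j/4,\,c_j,\,3c_j/2,\,B\}$, and divides $k_j$. As $c_{L-1}\le B$, we have for all $j<L$
$$p_jp_{j+1}\ge c_j^2/4\ge B^2\bar h^2/(16a^8)\ge4B/\bar h\ge k_j.$$
Put $g=k_j/p_j\le p_{j+1}$. Join vertex $i\in\{0,\dots,p_j-1\}$ of layer $j$ to vertices $ig,\dots,ig+g-1$, modulo $p_{j+1}$, of layer $j+1$. This is a simple biregular graph with $k_j$ edges.

Finally, $\bar h\le a^2$ for small $\varepsilon$. So (16) gives
$$\sum_jp_j=B\sum_jm_j\le B+CB\int a^{-4}\le C/b.\qquad\blacksquare$$

## Appendix C. Proof of Proposition 7

We use the standard argument for slowly varying systems [13]. Freeze $\psi\in\mathbb R/2\pi\mathbb Z$. The equally spaced configuration is a critical point of the total distance of the path, and it depends smoothly on $\psi$. Its edges have length $\beta=|\ell(\psi)|/K<\pi/K$.

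For displacements $u_i$ along the arc and $v_i$ across it, vanishing at $i=0,K$, the Hessian is
$$\sum_{i=0}^{K-1}\Big[\Phi''(\beta)(u_{i+1}-u_i)^2+f'(1-\cos\beta)\big(\cos\beta\,(v_i^2+v_{i+1}^2)-2v_iv_{i+1}\big)\Big].$$
For large $K$, we have $\Phi''(\beta)>0$. Also $\sum v_iv_{i+1}\le\cos(\pi/K)\sum v_i^2$ and $\cos\beta>\cos(\pi/K)$. So the Hessian is positive definite for every $\psi$.

Let $W$ be the energy of the path, counting the kinetic energy of the interior agents only, minus its value at this equilibrium. Regard $W$ as a function of $\psi$ and of the state of the interior agents. Let $\mathcal K_\iota$ be the component of $\{W\le\iota\}$ that contains the circle of equilibria. For small $\iota$, this set is compact and contains no other frozen equilibria. It shrinks to that circle as $\iota\to0$.

Frozen trajectories from $\mathcal K_\iota$ stay in it. By LaSalle's principle and compactness, they all lie in $\mathcal K_{\iota/2}$ after a common time $t_\iota$. By continuous dependence, if $v$ is small enough, every true trajectory from $\mathcal K_\iota$ stays in $\mathcal K_{2\iota}$ for a time $t_\iota$ and ends in $\mathcal K_\iota$.

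Initially $W=0$. By iteration, the trajectory stays in $\mathcal K_{2\iota}$ for all time. It remains to choose $\iota$ small in terms of $\delta$. $\blacksquare$

## Appendix D. Proof of Proposition 9

Let $A$ be the symmetric $4\times4$ matrix with zero diagonal and off-diagonal entries $\xi_{ij}$. Put $\Sigma=\sum_{i<j}\xi_{ij}$ and $v=\frac12(1,1,1,1)^T$.

The Gram matrix of the four directions is $\frac43(I-vv^T)-A$. Its smallest eigenvalue is zero, because the directions lie in $\mathbb R^3$. Second-order perturbation of this simple eigenvalue gives
$$0=-v^TAv-\tfrac34\big(|Av|^2-(v^TAv)^2\big)+O(|\xi|^3).$$
Since $v^TAv=\Sigma/2$, we obtain $\Sigma=O(|\xi|^2)$, and then $\Sigma=-\frac32|Av|^2+O(|\xi|^3)$.

The map $\xi\mapsto2Av$ is the unsigned incidence matrix of the complete graph on four vertices. Its squared singular values are $6,2,2,2$, and the largest corresponds to constant $\xi$. Hence $4|Av|^2\le2|\xi|^2+\frac23\Sigma^2$, which gives
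$$\Sigma\ge-\tfrac34|\xi|^2-O(|\xi|^3).$$
For (15), $f'(4/3)=9$ and $f''(4/3)=27$. Therefore
$$D_4-D_T=9\Sigma+\tfrac{27}2|\xi|^2+O(|\xi|^3)\ge\tfrac{27}4|\xi|^2-O(|\xi|^3).\qquad\blacksquare$$
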